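\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\U}{\bar{U}}

\title{\LARGE \bf Communication-Free Nash Equilibrium Seeking with Bounded Control Inputs and Measured Gradients: Order-Optimal Time in Large Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players with limited actuators need time to visit the points at which they measure their gradients. This paper studies how this delays Nash equilibrium seeking. The players are $N$ integrator chains of any order $n$ with controls bounded by $\U$, and the pseudo-gradient is strongly monotone and Lipschitz with condition number $\kappa$. First, a sampled-data strategy is designed in which each player measures only its own gradient at the actual action profile. The players share a clock and know $N$ and the monotonicity and Lipschitz constants, but exchange no messages. They converge to the equilibrium from every initial state, eventually at an exponential rate. From rest at an unknown maximum-norm distance $R$, they settle to any prescribed accuracy $\varepsilon\leq R$ in time $O(\kappa^{1-1/n}\ln(2\kappa N)(R/\U)^{1/n})$. Then, for $\kappa\geq2$ and $N\geq\kappa^4$, this time is proven to be worst-case optimal, up to a factor depending only on $n$, among all strategies that learn the game along their trajectory, including centralized and randomized ones. Lastly, both bounds are extended to communicating players whose gradient models are valid near the actual profile.
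\end{abstract}

\section{Introduction}

Nash equilibrium seeking is a standard way to coordinate agents that have individual costs. Consensus-based and passivity-based strategies for single integrators were developed in \cite{YeHu17,Gadjov19}, and multi-integrator players were treated in \cite{Romano20}. Actuator limits were addressed by Ye \cite{Ye21} for strongly monotone games. That work proves global convergence of two saturated laws for first-order players. Its Theorem 5 proves semi-global convergence for second-order players on a connected undirected graph. High-order players with saturation were subsequently studied in \cite{Ai21}. The closest result is due to Ye, Ding and Xu \cite{YeDingXu21}, who obtained global asymptotic convergence for integrator chains on strongly connected digraphs, with adaptive gains that require no global constants.

In the second-order law of \cite{Ye21} and in \cite{YeDingXu21}, the game is solved by auxiliary variables, which the physical actions then track. Each player therefore needs a communication network and a model of its gradient that is valid at profiles the system has never visited. Other works dispense with one or both of these. Extremum seeking \cite{Frihauf12} uses payoff measurements, and a version with bounded update rates for quadratic games is given in \cite{Rodrigues25}. In \cite{Wen26}, high-order players use sensed actions in place of messages, with actuator limits left for future work. Path lengths of gradient descent and gradient flow, which are travel times under a speed limit, are bounded in \cite{Gupta19}. To our knowledge, the published literature does not determine how fast saturated players can reach an equilibrium from gradient measurements, or whether communication helps.

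Players who knew the equilibrium would need a time of order $(R/\U)^{1/n}$, where $R$ is the largest distance that any one of them must cover. This is the benchmark below. For strongly monotone Lipschitz games with condition number $\kappa$, the contributions are as follows. 1). A bounded strategy is proposed for players of any order. It uses measured gradients, a common clock and known game constants, but no messages and no cost models. It converges globally, and its settling time from rest is $O(\kappa^{1-1/n}\ln(2\kappa N))$ times the benchmark. 2). For $\kappa\geq2$ and $N\geq\kappa^4$, a matching lower bound is proven for all strategies that learn the game along their trajectory. For the double integrators of \cite{Ye21}, the optimal factor in this regime is thus $\Theta(\sqrt{\kappa}\ln N)$, and unlimited communication improves it by a constant at most. 3). In the same regime, if models are valid within a radius $r\leq R/16$ of the actual profile and communication is instantaneous, the optimal factor is $\Theta(\min\{\kappa,R/r\}^{1-1/n}\ln N)$.

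Several known ideas are used. The Lyapunov function is built on Fukushima's regularized gap function \cite{Fukushima92}. The decrease of gap functions along best-response flows is classical \cite{HofbauerSorin06,HofbauerSandholm09}, and a discrete version appears in \cite{Chen24}. The prediction step follows Popov \cite{Popov80} and is related to Nesterov's excessive gap technique \cite{Nesterov05}. Here they are combined so that the gap contracts at a rate of order $1/\kappa$ while \emph{every} player moves only an $O(1/\kappa)$ fraction of its search interval per sample. The lower bound adapts chain constructions from oracle complexity \cite{Nemirovski83}, in particular dead zones with random directions \cite{Carmon20} and shift operators \cite{Park22}, to shrinking groups of saturated players.

\textbf{Notations:} The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $[h_i]_{vec}=[h_1,\dots,h_N]^T$ and $\rho_\Delta(v)=\mathrm{sgn}(v)\min\{|v|,\Delta\}$. The $q$th derivative of $x_i$ is $x_i^{(q)}$. The symbols $c_n$ and $C_n$ denote positive constants that depend only on $n$ and may differ between statements.

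\section{Problem Formulation}

There are $N$ players with dynamics
\begin{equation}\label{plant}
x_i^{(n)}=u_i,\qquad |u_i|\leq\U,
\end{equation}
where $n\geq1$ and $x_i\in\mathbb{R}$ is the action of player $i$. Its cost is $f_i(\x)$, where $\x=[x_i]_{vec}$. A Nash equilibrium is a profile $\x^*$ at which no player can lower its cost by changing only its own action. Let $\nabla_if_i=\partial f_i/\partial x_i$, and let $F(\x)=[\nabla_if_i(\x)]_{vec}$ be the pseudo-gradient. The goal is to steer $\x$ to $\x^*$ from every initial state, as quickly as the available information permits.

\begin{Assumption}\label{A1}
Each $f_i$ is twice continuously differentiable.
\end{Assumption}

\begin{Assumption}\label{A2}
For some $m>0$ and all $\x,\z$, $(\x-\z)^T(F(\x)-F(\z))\geq m\|\x-\z\|^2$.
\end{Assumption}

\begin{Assumption}\label{A3}
For some $L\geq m$ and all $\x,\z$, $\|F(\x)-F(\z)\|\leq L\|\x-\z\|$. We set $\kappa=L/m$.
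\end{Assumption}

\begin{Assumption}\label{A4}
The players share a clock and know $n,m,L,N,\U$. Player $i$ knows its own initial state and can measure $\nabla_if_i(\x(t))$ at prescribed instants $t$.
\end{Assumption}

\begin{Remark}
A continuous strongly monotone map has exactly one zero \cite[Theorem 2.3.3]{Facchinei03}. Since $f_i$ is convex in $x_i$, the zero of $F$ is the unique Nash equilibrium. Assumptions \ref{A1}--\ref{A3} are the conditions on the game used for the global distributed results of \cite{Ye21}. The measurement in Assumption \ref{A4} is the signal fed back by the saturated gradient play of \cite[Theorem 1]{Ye21}. No graph is assumed.
\end{Remark}

\section{Main Results}

We first design the communication-free strategy, then prove the lower bound, and finally consider players with local models.

\subsection{Nash equilibrium seeking without communication}

\subsubsection{Seeking within a box}
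The strategy is assembled from \emph{stages}. A stage has a radius $\Delta>0$ and starts with the players at rest at some profile $\cc$. Let
\[
\gamma=\frac{1}{3\kappa},\qquad X=\{\w:\|\w-\cc\|_\infty\leq\Delta\}.
\]
Player $i$ sets $y_i^0=z_i^0=c_i$. At the $k$th sampling instant, $k=0,1,\dots$, the actual profile is $\y^k$, and player $i$ computes
\begin{equation}\label{law}
\begin{aligned}
s_i^k&=c_i+\rho_\Delta\big(y_i^k-c_i-\nabla_if_i(\y^k)/m\big),\\
z_i^k&=(1-\gamma)z_i^{k-1}+\gamma s_i^k\quad(\text{only if }k\geq1),\\
y_i^{k+1}&=(1-\gamma)z_i^k+\gamma s_i^k.
\end{aligned}
\end{equation}
Thus the saturation acts on a target position $s_i^k$.

To move between the waypoints $y_i^k$, define on $[0,1]$
\[
\phi(\theta)=\frac{\int_0^\theta v^n(1-v)^ndv}{\int_0^1v^n(1-v)^ndv},\qquad \beta=\max_{[0,1]}|\phi^{(n)}|.
\]
The function $\phi$ increases from $0$ to $1$, and its derivatives of orders $1,\dots,n$ vanish at both ends. The sampling period is
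\begin{equation}\label{period}
\tau(\Delta)=(4\beta\gamma\Delta/\U)^{1/n}.
\end{equation}
When a fraction $\theta$ of the $k$th period has elapsed, player $i$ applies
\begin{equation}\label{control}
u_i=\tau(\Delta)^{-n}(y_i^{k+1}-y_i^k)\phi^{(n)}(\theta).
\end{equation}
Hence $x_i$ moves monotonically from rest at $y_i^k$ to rest at $y_i^{k+1}$.

\begin{Lemma}\label{stage}
(a) Whatever values player $i$ measures, $|u_i|\leq\U$ and $|x_i-c_i|\leq\Delta$ throughout the stage.

(b) If Assumptions \ref{A1}--\ref{A4} hold, all players execute the stage, and $\x^*\in X$, then for all $k\geq0$,
\begin{equation}\label{rate}
\|\y^k-\x^*\|\leq2\kappa\,e^{-k/(6\kappa)}\|\cc-\x^*\|.
\end{equation}
\end{Lemma}

\begin{Proof}
(a) The numbers $s_i^k$ lie in $[c_i-\Delta,c_i+\Delta]$, and by convexity so do $z_i^k$, $y_i^k$ and $x_i$. Moreover, $z_i^0=y_i^0$ and
\begin{equation}\label{diff}
\begin{aligned}
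y_i^{k+1}-z_i^k&=\gamma(s_i^k-z_i^k),\\
z_i^{k+1}-y_i^{k+1}&=\gamma(s_i^{k+1}-s_i^k).
\end{aligned}
\end{equation}
Therefore
\begin{equation}\label{step}
|y_i^{k+1}-y_i^k|\leq4\gamma\Delta,
\end{equation}
and \eqref{period}--\eqref{control} give $|u_i|\leq\U$.

(b) Let $Q(\x)=F(\x)/m-\x$. By Assumption \ref{A2}, $Q$ is monotone. Expanding the square gives $\|Q(\x)-Q(\z)\|^2\leq(\kappa^2-1)\|\x-\z\|^2$, so $Q$ is $\kappa$-Lipschitz. Define
\[
h_{\x}(\w)=Q(\x)^T\w+\tfrac12\|\w\|^2,
\]
and let $S(\x)$ minimize $h_{\x}$ over $X$. Then $S(\x)$ is the Euclidean projection of $-Q(\x)$ onto $X$. Consequently $\s^k=S(\y^k)$, $S(\x^*)=\x^*$, and
\begin{align}
\|S(\x)-S(\z)\|&\leq\|Q(\x)-Q(\z)\|,\label{proj}\\
h_{\x}(\w)-h_{\x}(S(\x))&\geq\tfrac12\|\w-S(\x)\|^2,\quad\w\in X.\label{sc}
\end{align}
Consider the gap function
\[
\begin{aligned}
V(\x)&=h_{\x}(\x)-h_{\x}(S(\x))\\
&=\max_{\w\in X}\Big\{\tfrac1mF(\x)^T(\x-\w)-\tfrac12\|\x-\w\|^2\Big\}.
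\end{aligned}
\]
Choosing $\w=\x^*$ bounds $V$ from below, and dropping the constraint bounds it from above:
\begin{equation}\label{sandwich}
\tfrac12\|\x-\x^*\|^2\leq V(\x)\leq\tfrac12\kappa^2\|\x-\x^*\|^2.
\end{equation}
The Lyapunov sequence is
\[
E_k=V(\z^k)+\tfrac12e_k^2,\qquad e_k=\|Q(\z^k)-Q(\y^k)\|.
\]
Fix $k$, write $\z=\z^k$, mark the index $k+1$ by $+$, and put $d=\|\s^+-S(\z)\|$. Since $\z^+=(1-\gamma)\z+\gamma\s^+$,
\begin{equation}\label{part1}
\begin{aligned}
&h_{\z^+}(\z^+)-h_{\z^+}(\s^+)\\
&\quad\leq(1-\gamma)\big(h_{\z^+}(\z)-h_{\z^+}(\s^+)\big)\\
&\quad\leq(1-\gamma)\big(h_{\z}(\z)-h_{\z}(\s^+)\big)\\
&\quad\leq(1-\gamma)\big(V(\z)-\tfrac12d^2\big).
\end{aligned}
\end{equation}
The first inequality is convexity. The second holds because $\z-\s^+=-(\z^+-\z)/\gamma$, so that $(Q(\z^+)-Q(\z))^T(\z-\s^+)\leq0$. The third is \eqref{sc}.

Next, $\s^+=S(\y^+)$. Applying \eqref{sc} at $\y^+$ gives, for every $\w\in X$,
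\begin{equation}\label{part2}
\begin{aligned}
&h_{\z^+}(\s^+)-h_{\z^+}(\w)\\
&\quad\leq-\tfrac12\|\s^+-\w\|^2+e_{k+1}\|\s^+-\w\|\leq\tfrac12e_{k+1}^2.
\end{aligned}
\end{equation}
Adding \eqref{part1} and \eqref{part2} with $\w=S(\z^+)$ yields
\begin{equation}\label{sum}
E_{k+1}\leq(1-\gamma)\big(V(\z)-\tfrac12d^2\big)+e_{k+1}^2.
\end{equation}
By \eqref{diff} and \eqref{proj}, $e_{k+1}\leq\kappa\gamma\|\s^+-\s^k\|\leq(d+e_k)/3$. As $\gamma\leq1/3$,
\[
e_{k+1}^2\leq\tfrac29(d^2+e_k^2)\leq\tfrac{1-\gamma}{2}(d^2+e_k^2).
\]
Substituting into \eqref{sum} gives $E_{k+1}\leq(1-\gamma)E_k$. Since $e_0=0$, \eqref{sandwich} implies
\[
\|\z^k-\x^*\|^2+e_k^2\leq\kappa^2(1-\gamma)^k\|\cc-\x^*\|^2.
\]
Finally, \eqref{proj} gives $\|\s^k-\x^*\|\leq e_k+\kappa\|\z^k-\x^*\|$, and hence
\[
\begin{aligned}
\|\y^{k+1}-\x^*\|&\leq\tfrac43\|\z^k-\x^*\|+\tfrac13e_k\\
&\leq\sqrt2\,\kappa(1-\gamma)^{k/2}\|\cc-\x^*\|.
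\end{aligned}
\]
As $2/3\leq1-\gamma\leq e^{-\gamma}$, this proves \eqref{rate} for $k\geq1$. The case $k=0$ is immediate.
\end{Proof}

\subsubsection{Global Nash equilibrium seeking}
The distance to $\x^*$ is unknown, so the radii follow a schedule that is fixed in advance. Choose an accuracy $\varepsilon>0$ and set
\[
\Lambda=\ln(4\kappa\sqrt N),\quad M=\lceil6\kappa\Lambda\rceil,\quad\tau_0=\tau(\varepsilon).
\]
\emph{Sweeps} $j=0,1,2,\dots$ run consecutively from time $0$. Sweep $j$ begins with $2j$ stages of $M$ periods each, with radii
\[
2^{2j}\varepsilon,\ 2^{2j-1}\varepsilon,\ \dots,\ 2\varepsilon.
\]
It ends with one stage of radius $\varepsilon$ and $\ell_jM$ periods, where $\ell_j=2+\lceil4^{j/n}\rceil$. Each stage is centered where the previous one ended. No sampling period is shorter than $\tau_0$.

A player that is not initially at rest first brakes, then waits for the next sweep and joins it. Braking is always possible. Indeed, for $1\leq q\leq n-1$ take a Hermite polynomial $p_q$ whose derivatives of orders $0,\dots,n$ vanish at $0$ and at $1$, except that $p_q^{(q)}(0)=1$. The trajectory
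\[
x_i(t)=x_i(0)+\sum_{q=1}^{n-1}x_i^{(q)}(0)\,b^qp_q(t/b),\quad0\leq t\leq b,
\]
has the given initial state and ends at rest at $x_i(0)$. Its $n$th derivative tends to zero uniformly as $b\to\infty$, so the player can choose $b$ such that $|u_i|\leq\U$. Let $t_b$ be the largest of the braking times, with $t_b=0$ if all players start at rest.

\begin{Theorem}\label{upper}
Let Assumptions \ref{A1}--\ref{A4} hold, and let the players follow \eqref{law}--\eqref{control} with the above schedule. Take any initial state and put $R=\|\x(0)-\x^*\|_\infty$. Then $|u_i(t)|\leq\U$ for all $i$ and $t$, and there is a time
\begin{equation}\label{T}
T\leq C_n\bigg[t_b+\kappa^{1-\frac1n}\ln(2\kappa N)\Big(\frac{\max\{R,\varepsilon\}}{\U}\Big)^{\frac1n}\bigg]
\end{equation}
such that
\begin{equation}\label{exp}
\|\x(t)-\x^*\|_\infty\leq\varepsilon\,e^{-c_nt/(\kappa\tau_0)}\quad\text{for all }t\geq T.
\end{equation}
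The derivatives $x_i^{(1)},\dots,x_i^{(n)}$ also tend to zero exponentially.
\end{Theorem}

\begin{Proof}
The control bound is Lemma \ref{stage}(a). Let $t_j$ be the time at which sweep $j$ ends, with $t_{-1}=0$. Sweep $j$ lasts $M\tau_0(\ell_j+\sum_{l=1}^{2j}2^{l/n})$. Using $1-2^{-1/n}\geq1/(2n)$ and $\ell_j\leq4\cdot4^{j/n}$, we obtain
\begin{equation}\label{tj}
M\tau_04^{j/n}\leq t_j\leq a_nM\tau_04^{j/n},\quad j\geq0,
\end{equation}
where $a_n=4n(n+2)$. Note also that $M\leq7\kappa\Lambda$.

Let $J$ be the least $j\geq0$ with $4^j\varepsilon\geq3R$ and $t_{j-1}\geq t_b$, and put $T=t_J$. If $J\leq1$ or $4^{J-1}\varepsilon<3R$, then $4^J\varepsilon\leq12\max\{R,\varepsilon\}$. In this case \eqref{period} and \eqref{tj} give
\[
T\leq7a_n\kappa\Lambda\Big(\frac{16\beta\max\{R,\varepsilon\}}{\kappa\U}\Big)^{1/n}.
\]
Otherwise $J\geq2$ and $t_{J-2}<t_b$, so \eqref{tj} gives $T\leq16a_nt_b$. This proves \eqref{T}.

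We call $\|\x-\x^*\|_\infty$ the error. The radii in sweep $j$ add up to less than $2\cdot4^j\varepsilon$. By Lemma \ref{stage}(a), the error at the start of sweep $J$ is at most
\[
R+\sum_{j<J}2\cdot4^j\varepsilon\leq R+\tfrac23\,4^J\varepsilon\leq4^J\varepsilon.
\]
From then on all players take part. Put $A=2\kappa\sqrt N$, so that $2A=e^\Lambda$. Suppose that a stage starts with an error no larger than its radius. By \eqref{rate}, its error after $\ell M$ periods is at most $A(2A)^{-\ell}$ times the starting error. In particular, the stage at least halves the error. Since each $x_i$ stays between consecutive waypoints, the error during the stage never exceeds $A$ times the starting error.

It follows that if a sweep $j\geq J$ starts with error at most $4^j\varepsilon$, then all its stages have $\x^*$ in their boxes, and it ends with error at most $A(2A)^{-\ell_j}\varepsilon\leq\varepsilon$. By induction this holds for every $j\geq J$. Hence, for $j\geq J$ and $t\in[t_j,t_{j+1}]$,
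\[
\|\x(t)-\x^*\|_\infty\leq A^2(2A)^{-\ell_j}\varepsilon\leq\varepsilon\exp(-\Lambda4^{j/n}).
\]
By \eqref{tj}, $t\leq t_{j+1}\leq28a_n\kappa\tau_0\Lambda4^{j/n}$, which proves \eqref{exp}. For $1\leq q\leq n$, $|x_i^{(q)}|\leq\tau_0^{-q}|y_i^{k+1}-y_i^k|\max|\phi^{(q)}|$ in every period, so the last claim follows from \eqref{exp}.
\end{Proof}

\begin{Remark}
Theorem \ref{upper} also applies under the information pattern of \cite{Ye21,YeDingXu21}, in which player $i$ knows the function $\nabla_if_i$ but does not measure it. Each waypoint is known one period in advance. After a preliminary exchange of initial positions, the players can relay their waypoints over any strongly connected digraph and evaluate $\nabla_if_i(\y^k)$. A player that has not yet joined reports $x_i(0)$. It suffices to choose $\varepsilon$ so that $\tau_0$ exceeds the relay time.
\end{Remark}

\begin{Remark}
Theorem 5 of \cite{Ye21} is stated without Assumption \ref{A3}. Its semi-global conclusion is recovered as well, for every order and without a graph, because Lemma \ref{stage} uses the Lipschitz bound only on $X$. Given a bounded set of initial states, choose common bounds on $t_b$ and $R$. After braking, run one unending stage with $\Delta\geq R$, taking for $L$ a Lipschitz constant on a compact convex set that contains all possible boxes. Then \eqref{rate} gives exponential convergence.
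\end{Remark}

\subsection{A lower bound for all local strategies}

We now allow a central coordinator with unlimited memory and computing power. The only restriction is that the game is learned near the profiles that have been visited. Fix $n,N,m,L,\U$, and let the players start at rest at the origin.

\begin{Definition}
A deterministic strategy assigns to every game satisfying Assumptions \ref{A1}--\ref{A3} measurable controls that obey \eqref{plant}. For $r\geq0$, it is \emph{$r$-local} if the following holds for every $t$. Whenever two games have the same costs and pseudo-gradients at all points within maximum-norm distance $r$ of the trajectory $\x([0,t])$ of the first game, their trajectories coincide on $[0,t]$. A randomized $r$-local strategy is a measurable random choice of such a strategy, made independently of the game.
\end{Definition}

The strategy of Theorem \ref{upper} is $0$-local. A strategy that also uses the Jacobian of $F$ at the actual profile is $r$-local for every $r>0$.

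\begin{Theorem}\label{lower}
Let $\kappa\geq2$, $R>0$ and $0\leq r\leq R/16$. Put $\omega=\min\{\kappa,R/(8r)\}$, with $\omega=\kappa$ if $r=0$, and suppose that $N\geq\omega^4$. For every randomized $r$-local strategy there is a game satisfying Assumptions \ref{A1}--\ref{A3}, with $\|\x^*\|_\infty=R$, such that with probability at least $9/10$,
\[
\|\x(t)-\x^*\|_\infty\geq R/2
\]
for all $t\leq c_n\,\omega^{1-1/n}(\ln N)(R/\U)^{1/n}$.
\end{Theorem}

\begin{Proof}
Note that $2\leq\omega\leq N^{1/4}$. Choose $N_0\geq2^{16}$, depending only on $n$, such that
\begin{equation}\label{N0}
2N^{n+1}\exp(-N^{1/8}/8192)\leq1/10\quad\text{for }N\geq N_0.
\end{equation}
If $N<N_0$, take $f_i=\frac m2(x_i-R)^2$. Then $|x_i(t)|\leq R/2$ for $t\leq(R/(2\U))^{1/n}$, and $\omega^{1-1/n}\ln N\leq N_0^{1/4}\ln N_0$, which gives the claim. Assume now that $N\geq N_0$.

\emph{Step 1: the games.} Let
\[
K=\Big\lceil\frac{\omega\ln N}{176}\Big\rceil,\quad\delta=\frac{R}{4\omega},\quad\bar\tau=\Big(\frac{\delta}{8\U}\Big)^{1/n}.
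\]
For $1\leq k\leq K$, put $P_k=N^{5/8}e^{11(K-k)/\omega}$ and $N_k=\lceil P_k\rceil$. Since $P_k\geq\omega$, we have $N_k\leq e^{1/\omega}P_k$, and so
\begin{equation}\label{ratio}
N_k/N_{k-1}\leq e^{-10/\omega}.
\end{equation}
Moreover, $P_1\leq N^{5/8+1/16}$ and $(1-e^{-11/\omega})^{-1}\leq1+\omega/11\leq\omega$. Thus $\sum_kN_k\leq2\omega P_1\leq2N^{15/16}\leq N$. We can therefore fix disjoint groups of players $B_1,\dots,B_K$ with $|B_k|=N_k$. In particular, $K\leq N$.

Let $\chi$ be a smooth $1$-Lipschitz function with $\chi(v)=v$ on $[-R,R]$ and $|\chi|\leq2R$. Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,\delta]$, $\psi(R)=R$ and $0\leq\psi'\leq e^{1/\omega}$. Such a $\psi$ exists because $e^{1/\omega}(R-\delta)>R$. Given signs $\sigma_i\in\{-1,1\}$, define
\[
\xi_k(\x)=\frac1{N_k}\sum_{i\in B_k}\sigma_i\chi(x_i),
\]
which is $1$-Lipschitz in the maximum norm. For $0\leq l\leq K$, put
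\[
g_i^l(\x)=\begin{cases}
\sigma_iR,&i\in B_1,\ l\geq1,\\
\sigma_i\psi(\xi_{k-1}(\x)),&i\in B_k,\ 2\leq k\leq l,\\
0,&\text{otherwise}.
\end{cases}
\]
Game $l$ has the smooth costs $f_i=\frac{L+m}{4}(x_i-g_i^l(\x))^2$. As $g_i^l$ does not depend on $x_i$, its pseudo-gradient is $\frac{L+m}2(\x-g^l(\x))$.

By the Cauchy--Schwarz inequality,
\[
|\xi_k(\x)-\xi_k(\z)|^2\leq\frac1{N_k}\sum_{i\in B_k}(x_i-z_i)^2.
\]
Together with \eqref{ratio}, this shows that $g^l$ is $e^{-4/\omega}$-Lipschitz in the Euclidean norm. Since $\ln\frac{\omega+1}{\omega-1}\leq\frac2{\omega-1}\leq\frac4\omega$, we have
\[
e^{-4/\omega}\leq\frac{\omega-1}{\omega+1}\leq\frac{L-m}{L+m}.
\]
Hence every game $l$ satisfies Assumptions \ref{A1}--\ref{A3}. By induction over the groups, the equilibrium $\x^*$ of game $K$ has $x_i^*=\sigma_iR$ on all groups and $x_i^*=0$ elsewhere. Thus $\|\x^*\|_\infty=\xi_K(\x^*)=R$.

\emph{Step 2: unseen signs are not guessed.} Fix a deterministic $r$-local strategy, and draw the signs independently and uniformly. Let $\x^l(t)$ be the trajectory in game $l$. We claim that with probability at least $9/10$,
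\begin{equation}\label{event}
|\xi_k(\x^{k-1}(t))|\leq\delta/4,\quad1\leq k\leq K,\ 0\leq t\leq K\bar\tau.
\end{equation}
The trajectory $\x^{k-1}$ is independent of the signs in $B_k$. For fixed numbers $|b_i|\leq2R$, Hoeffding's inequality \cite{Hoeffding63} states that
\[
\Pr\Big(\Big|\frac1{N_k}\sum_{i\in B_k}\sigma_ib_i\Big|>v\Big)\leq2\exp\Big(-\frac{N_kv^2}{8R^2}\Big).
\]
Take $v=\delta/8$ and note that $N_k/\omega^2\geq N^{1/8}$. For fixed $k$ and $t$, the event $|\xi_k(\x^{k-1}(t))|>\delta/8$ then has probability at most $2\exp(-N^{1/8}/8192)$.

Divide $[0,K\bar\tau]$ into $K^n$ equal intervals. All speeds are at most $\U(K\bar\tau)^{n-1}$, so each action varies by at most $\U\bar\tau^n=\delta/8$ on each interval. A union bound over $k$ and the left endpoints, together with \eqref{N0}, proves the claim.

\emph{Step 3: each group costs time $\bar\tau$.} Suppose that \eqref{event} holds. We show by induction on $k=1,\dots,K$ that the states in games $k$ and $k-1$ coincide on $[0,(k-1)\bar\tau]$, and that
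\begin{equation}\label{ind}
|\xi_k(\x^k(t))|\leq\delta/2\quad\text{for }t\leq k\bar\tau.
\end{equation}
The first assertion is trivial for $k=1$. If it holds for $k$, then \eqref{plant} gives
\[
\|\x^k(t)-\x^{k-1}(t)\|_\infty\leq2\U\bar\tau^n/n!\leq\delta/4
\]
for $t\leq k\bar\tau$, and \eqref{ind} follows from \eqref{event}. Since $r\leq\delta/2$, we have $\xi_k\leq\delta$, and hence $\psi(\xi_k)=0$, within distance $r$ of $\x^k([0,k\bar\tau])$. If $k<K$, games $k$ and $k+1$ therefore have the same costs and pseudo-gradients on this set. Locality yields the first assertion for $k+1$.

Taking $k=K$ in \eqref{ind}, we obtain for $t\leq K\bar\tau$
\[
\|\x^K(t)-\x^*\|_\infty\geq\xi_K(\x^*)-\xi_K(\x^K(t))\geq R/2.
\]
Furthermore,
\[
K\bar\tau\geq\frac{\omega\ln N}{176}\Big(\frac{R}{32\,\omega\U}\Big)^{1/n}.
\]
For a randomized strategy, the probability over both the signs and the strategy is again at least $9/10$. Hence some fixed choice of signs achieves this probability, and the corresponding game $K$ is the required one.
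\end{Proof}

\begin{Remark}
Let $\kappa\geq2$, $N\geq\kappa^4$ and $\varepsilon<R/2$. By Theorems \ref{upper} and \ref{lower}, the optimal worst-case time in which a $0$-local strategy settles from rest to accuracy $\varepsilon$ is
\[
\Theta\big(\kappa^{1-1/n}(\ln N)(R/\U)^{1/n}\big),
\]
with constants that depend only on $n$. The upper bound uses neither communication nor knowledge of $R$, while the lower bound allows both. The constants have not been optimized, and optimality is not claimed for $N<\kappa^4$.
\end{Remark}

\subsection{Players with local models}

Theorem \ref{lower} does not restrict players with globally valid models, who can compute $\x^*$ first and move afterwards. The next result covers the range between measurements and global models.

\begin{Theorem}\label{model}
Let Assumptions \ref{A1}--\ref{A4} hold and let the players start at rest. Suppose that each player can evaluate its own gradient within maximum-norm distance $r>0$ of the current profile, and that messages are relayed instantaneously over a strongly connected digraph. For every $\varepsilon>0$ there is an $r$-local strategy under which $\x(t)\to\x^*$. If $R=\|\x(0)-\x^*\|_\infty\geq\max\{r,\varepsilon\}$, then $\|\x(t)-\x^*\|_\infty\leq\varepsilon$ for all
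\[
t\geq C_n\min\{\kappa,R/r\}^{1-1/n}\ln(2\kappa N)(R/\U)^{1/n}.
\]
\end{Theorem}

\begin{Proof}
Keep the recursion \eqref{law} and the number of steps in each stage. In a stage of radius $\Delta$, put
\[
\lambda=\min\{\kappa,\max\{1,\Delta/r\}\},\qquad q=\lceil\kappa/(2\lambda)\rceil.
\]
If $\lambda=\kappa$, then $q=1$. Otherwise $\lambda\geq\Delta/r$. In both cases $4\gamma\Delta(q-1)\leq r$. By \eqref{step}, players resting at $\y^k$ can therefore carry out $q$ steps of \eqref{law}, or fewer at the end of the stage, by relaying the iterates. They then move directly to the resulting waypoint.

Since $q\leq3\kappa/(2\lambda)$, each player moves by at most $4\gamma\Delta q\leq2\Delta/\lambda$. A period of $(2\beta\Delta/(\lambda\U))^{1/n}$ thus respects the control bound. Every $M$ steps require at most $\lceil M/q\rceil\leq15\lambda\Lambda$ moves, which take at most
\[
15\Lambda\lambda^{1-1/n}(2\beta\Delta/\U)^{1/n}
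\]
units of time.

The visited waypoints form a subsequence of those in Theorem \ref{upper} and include the ends of all stages. Hence the error bounds for each sweep are unchanged, which gives convergence and an error of at most $\varepsilon$ after sweep $J$. If $R\geq\max\{r,\varepsilon\}$, all radii up to sweep $J$ are at most $12R$, so $\lambda\leq12\min\{\kappa,R/r\}$. Summing the durations as in \eqref{tj} completes the proof.
\end{Proof}

By Theorem \ref{lower}, this time has the optimal order whenever $\kappa\geq2$, $N\geq\kappa^4$, $r\leq R/16$ and $\varepsilon<R/2$.

\section{An Analytical Example}

This section compares Theorem \ref{upper} with the saturated gradient play $\dot x_i=-\rho_{\U}(\nabla_if_i(\x))$ of \cite{Ye21}, which uses the same measurements. Let $n=1$, $N=2$, $b=\sqrt{L^2-m^2}$ and
\[
f_1=\tfrac m2x_1^2+bx_1x_2,\qquad f_2=\tfrac m2x_2^2-bx_1x_2.
\]
Then $\x^*=\mathbf{0}$ and $\|F(\x)\|=L\|\x\|$. The Lyapunov function of \cite{Ye21} is $W=\sum_i\int_0^{F_i(\x)}\rho_{\U}(v)dv$. It lies between $\U(|F_1|+|F_2|)-\U^2$ and $\U(|F_1|+|F_2|)$. The symmetric part of the Jacobian of $F$ is $mI$, so along the saturated gradient play
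\[
\dot W=-m\sum_i\rho_{\U}(F_i)^2\geq-2m\U^2.
\]
At $\x(0)=[R,0]^T$ we have $W\geq\U LR-\U^2$, whereas $W\leq\U LR/2$ whenever $\|\x\|_\infty\leq R/4$. Reaching the accuracy $R/4$ therefore takes at least
\[
\frac{\kappa R}{4\U}-\frac1{2m}
\]
units of time. The strategy of Theorem \ref{upper} reaches any prescribed accuracy $\varepsilon\leq R/4$ in time $O(\ln(4\kappa)R/\U)$. For $R\geq4\U/L$, the dependence on $\kappa$ thus drops from linear to logarithmic.

\section{Conclusions}

In strongly monotone Lipschitz games, integrator chains of any order with bounded controls can reach the Nash equilibrium from every initial state by sampling their own gradients, without exchanging messages. From rest, the settling time exceeds the travel time to a known equilibrium by a factor $O(\kappa^{1-1/n}\ln(2\kappa N))$. For $\kappa\geq2$ and $N\geq\kappa^4$, no strategy that learns the game along its trajectory improves this order in the worst case. The design relies on exact measurements and a common clock and, unlike the adaptive law of \cite{YeDingXu21}, on known values of $m$, $L$ and $N$. The optimal time for smaller populations is not determined here.

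\end{document}
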